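# GLOBAL SOLUTION OF THE STRUCTURED LASSO FOR REGRESSION WITH MATRIX COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The structured Lasso fits a sparse rank-one coefficient to matrix covariates. It needs a weaker restricted eigenvalue condition than the Lasso, but its guarantee concerns the global minimizer of a nonconvex criterion, and computing that minimizer has been an open problem. We show that the weaker condition can be exploited in polynomial time, with any fixed positive constant, when the sparse eigenvalues are bounded above. Once the signal exceeds the error level of the Lasso, a deterministic search attains a rate governed by the sum of the row and column sparsities rather than their product. Under a uniform version of the condition, it also finds the global minimum to any prescribed accuracy. The results cover designs on which permutation-invariant convex penalties are inconsistent. We further determine the sharp sample size for the global minimizer, and prove that the usual alternating algorithm can fail even with independent covariates.

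*Key words and phrases:* Global optimization, high-dimensional data, minimax rate, phase transition, restricted eigenvalues, structured Lasso.

## 1. Introduction

In high-dimensional linear regression, the Lasso (Tibshirani (1996)) has two attractions. It is accurate under a restricted eigenvalue (RE) condition (Bickel, Ritov, and Tsybakov (2009)), and the estimator that is analyzed is the one that is computed. The second property is usually lost when the coefficient has nonlinear structure.

Such structure is natural when each covariate is a matrix, as with spectra, images and sensor arrays. Zhao and Leng (2014) studied the model

$$Y_i=\alpha^TX_i\beta+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1.1}$$

where $X_i$ is $p\times q$, the errors are independent $N(0,\sigma^2)$, and $\alpha$ and $\beta$ have $p_0$ and $q_0$ nonzero entries. Their structured Lasso minimizes the mean squared residual plus $\lambda\|\alpha\|_1\|\beta\|_1$. They proved that its global minimizer has the Lasso rate for sparsity $s_0=p_0q_0$ under a *structured* RE condition. This condition involves only differences between a rank-one matrix and the true coefficient. They left open how to obtain the global solution and whether a faster rate is possible.

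Later work gives additive rates under other assumptions: for orthogonal designs (Yang, Ma, and Buja (2016)), for small restricted isometry constants (Lee, Wu, and Bresler (2018)), and from good initial values (Yu, Gupta, and Kolar (2020)). Combining the usual norms does not reduce the order of the sample size (Oymak et al. (2015)). The tighter norms of Richard, Obozinski, and Vert (2014) and McRae, Romberg, and Davenport (2023) have no known polynomial-time algorithm.

Global guarantees for low-rank regression under eigenvalue conditions are mainly of two kinds. The first needs a restricted isometry constant below a threshold, such as $1/2$ for local search (Zhang, Sojoudi, and Lavaei (2019)) or $1/\sqrt2$ for the nuclear norm (Cai and Zhang (2014)). See McRae and Zhang (2026) and Zhang (2026) for recent sharp results on penalized versions. The second allows a large condition number, but enlarges the rank and assumes positive curvature at the enlarged rank (Jain, Tewari, and Kar (2014); Axiotis and Sviridenko (2021); Zhang (2022)). The structured RE condition supplies neither assumption. Its constant may be small, and the design may annihilate a sparse matrix of rank three.

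We show that the condition nevertheless suffices for computation. Suppose that the design is normal with a covariance of bounded spectral norm, that $n\gtrsim s_0\log(pq)$, and that the signal exceeds a constant multiple of $\sigma\sqrt{s_0\log(pq)/n}$. For every fixed structured RE constant, we construct a polynomial-time estimator of $\alpha\beta^T$ with Frobenius error of order

$$\sigma\sqrt{\frac{s_+}{n}},\qquad s_+=p_0\log\frac{ep}{p_0}+q_0\log\frac{eq}{q_0}. \tag{1.2}$$

This is the minimax order for the harder of the two factors when the other is known (Raskutti, Wainwright, and Yu (2011)). Under a uniform version of the condition, we also minimize the structured Lasso criterion globally, to accuracy $\epsilon$, in time polynomial in $n,p,q$ and $1/\epsilon$. To our knowledge, no polynomial-time method was previously known to be even consistent under these conditions. The multiplicative constant in the running time is exponential in a power of the condition number.

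Section 2 describes the algorithm and Section 3 states its guarantees. Section 4 gives the sharp sample size for the global minimizer. Section 5 shows how convex penalties and alternating minimization fail, and Section 6 contains some discussion. All proofs are in the Appendix.

## 2. Structured Lasso and a Search Algorithm

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and apply $\|\cdot\|_1$ and $\|\cdot\|_\infty$ entrywise. A vector or matrix is $k$-sparse if it has at most $k$ nonzero entries. The map $H_k$ keeps the $k$ entries of largest magnitude and sets the others to zero. The letters $C$ and $c$ denote positive absolute constants, which are fixed when they carry a subscript. We assume $p,q\ge2$.

Let $\Theta=\alpha\beta^T\neq0$ and $\tau=\|\Theta\|$. Put $\mathbb Y=(Y_1,\ldots,Y_n)^T$, $y=\mathbb Y/\sqrt n$, and $\mathcal XW=(\langle X_i,W\rangle)_{i\le n}/\sqrt n$, with adjoint $\mathcal X^*$. The structured Lasso is

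$$\hat\Theta\in\arg\min_{\operatorname{rank}(W)\le1}F(W),\qquad F(W)=Q(W)+\lambda\|W\|_1,\qquad Q(W)=\|y-\mathcal XW\|^2. \tag{2.1}$$

Let $\mathcal M$ be the set of matrices $uv^T$ with $u$ being $p_0$-sparse and $v$ being $q_0$-sparse.

The algorithm takes as inputs $p_0$, $q_0$, an integer $J\ge 1$, and the constant $\kappa\in(0,1]$ of Section 3. Set

$$L=\lceil C_0/\kappa^2\rceil,\qquad m=Ls_0.$$

The constants $C_0$ and $C_1$ are sufficiently large, and $c_1\le1/4$ is sufficiently small.

One *round* starts from $\Theta_0\in\mathcal M$ and $\delta\in(0,1]$. Write $\Theta_0=a_0b_0^T$ with $\|a_0\|=\|b_0\|$, and let $h=c_1\delta/L$.

(1) Consider all pairs $(R_1,R_2)$ of positive multiples of $h/2$ such that $|R_1-\|a_0\|_1|\le5\sqrt{p_0}\,\delta$ and $|R_2-\|b_0\|_1|\le5\sqrt{q_0}\,\delta$. For each pair, let $P$ be the Euclidean projection onto $\{(u,v):\|u\|_1\le R_1,\|v\|_1\le R_2\}$. Grow a tree of depth $\lceil16\delta^2/h^2\rceil$ from the root $P(a_0,b_0)$ by Step (2).

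(2) At a node $(u,v)$, compute $G=\mathcal X^*\{y-\mathcal X(uv^T)\}$. The *row directions* are $u$, $H_{Lp_0}(Gv)$, and the first $L$ left singular vectors of $H_m(G)$, or all of them if there are fewer. The *column directions* are $v$ and $H_{Lq_0}(G^Tu)$. Discard zero directions and scale the others to unit length. The children are $P(u\pm h\xi,v)$ for each row direction $\xi$, and $P(u,v\pm h\xi)$ for each column direction $\xi$.

(3) Return a minimizer of $Q$ among the matrices $H_{p_0}(u)H_{q_0}(v)^T$, over all nodes of all trees.

The rounds are combined as follows. If $y=0$, we return zero.

(4) For each $t=2^{1-j}\|y\|/\kappa$, $0\le j\le J$, use the response $y/t$ and run rounds with $\delta=1,1/2,\ldots,2^{-J}$. The first starts from zero, and each later one starts from the preceding output. Multiply the outputs by $t$. Let $\tilde\Theta$ minimize $Q$ among zero and all these matrices.

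To solve (2.1) to accuracy $\epsilon\in(0,1)$, take $J=\lceil\log_2(C_1\epsilon^{-1}\kappa^{-4})\rceil$ and add one step. If $\tilde\Theta=0$, this step returns zero.

(5) Divide $y$, $\lambda$ and $\tilde\Theta$ by $\|\tilde\Theta\|$, so that $\tilde\Theta=a_0b_0^T$ with unit vectors $a_0,b_0$. Put $\gamma=\epsilon\kappa^2/(320pq)$ and $B=8pq(1+\|y\|)$. For all multiples $R_1,R_2$ of $\gamma$ in $(0,3\sqrt m]$, let

$$\mathcal D=\{(u,v):\|u\|_1\le R_1,\ \|v\|_1\le R_2,\ a_0^Tu=1\}.$$

If $\mathcal D$ is nonempty, run $\lceil\gamma^{-2}\rceil$ steps of projected gradient descent for $Q(uv^T)$ on $\mathcal D$. Use step size $\gamma/B$ and start from the projection of $(a_0,b_0)$. Let $\check\Theta$ minimize $F$ among zero and all iterates $uv^T$, and restore the original scale.

A move in Step (2) need not decrease the criterion. Its purpose is to decrease the distance to the true factors, and both signs are tried because the correct one is unknown. We show that if no move makes progress, the node is already close to the truth. Neither the number of moves nor the depth depends on the dimensions or the sparsities. Every node has rank at most one, so no curvature is needed at higher rank.

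## 3. Theoretical Properties of the Algorithm

We use two conditions on the design.

**(C1) Structured RE condition.** $\|\mathcal X\Delta\|\ge\kappa\|\Delta\|$ for every $\Delta=uv^T-\Theta$ such that $\|\Delta_{S^c}\|_1\le3\|\Delta_S\|_1$ for some set $S$ of at most $s_0$ entries.

**(C2) Upper sparse eigenvalue condition.** $\|\mathcal XW\|\le\|W\|$ for every $m$-sparse $W$.

Condition (C1) is $SRE(s_0,3)$ of Zhao and Leng (2014), up to a factor of two in $\kappa$. Indeed, $S$ can be taken to hold the $s_0$ largest entries of $\Delta$, and then $\|\Delta\|\le2\|\Delta_S\|$.

The constant one in (C2) is a normalization. Suppose that the unscaled design satisfies (C1) with constant $\kappa_0$, and let $\rho_{\max}(k)$ be the maximum of $\|\mathcal XW\|^2$ over unit $k$-sparse $W$. Both conditions hold after rescaling if $\rho_{\max}(Ls_0)\le\kappa_0^2L/C_0$ for some $L$. Since $\rho_{\max}(Ls_0)\le L\rho_{\max}(s_0)$ always holds, this asks that the sparse eigenvalues grow sublinearly.

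The noise enters through $E=n^{-1}\sum_i\varepsilon_iX_i$. Let $\nu_{k,l}$ be the maximum of $u^TEv$ over unit vectors $u$ and $v$ that are $k$-sparse and $l$-sparse, respectively. Write $\nu=\nu_{p_0,q_0}$, so that $\nu\le\sqrt{s_0}\|E\|_\infty$.

Running times count operations on real numbers. Singular value decompositions and convex quadratic programs are treated as polynomial-time primitives.

### 3.1. Bounds on the convergence rate

**Theorem 1.** *Suppose that* (C1) *and* (C2) *hold. If*

$$\tau\ge C_0\kappa^{-2}\sqrt{s_0}\,\|E\|_\infty, \tag{3.1}$$

*then*

$$\|\tilde\Theta-\Theta\|\le C\kappa^{-3}\nu+2^{-J}\kappa^{-2}\|y\|. \tag{3.2}$$

*If* (3.1) *fails, then $\|\tilde\Theta-\Theta\|\le C\kappa^{-3}\sqrt{s_0}\|E\|_\infty$. The algorithm visits at most $(J+1)^2\sqrt{s_0}\exp(CL^2\log L)$ nodes, each at a cost polynomial in $n,p,q$.*

The last term of (3.2) decreases geometrically in $J$. Thus, without noise, the time needed to recover $\Theta$ is polynomial in the number of digits required.

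### 3.2. Global optimality

The minimizer $\hat\Theta$ differs from $\Theta$ and can have a larger support. To locate it precisely, we use uniform versions of the two conditions.

**(C1′)** $\|\mathcal XW\|\ge\kappa\|W\|$ whenever $\operatorname{rank}(W)\le2$ and $\|W\|_1\le\sqrt m\|W\|$.

**(C2′)** Condition (C2) holds, and $\|\mathcal X(uv^T)\|\le\|u\|\|v\|$ for all $m$-sparse $u$ and $v$.

Condition (C1′) implies (C1). It still places no lower bound on any matrix of rank three or more.

**Theorem 2.** *Suppose that* (C1′) *and* (C2′) *hold, and that $\lambda>0$ satisfies*

$$\max\Big\{4\|E\|_\infty,\frac{\nu_{m,m}}{\sqrt m}\Big\}\le\lambda\le\frac{\kappa^5\tau}{C_1\sqrt{s_0}}. \tag{3.3}$$

*Then, for every $\epsilon\in(0,1)$,*

$$F(\check\Theta)\le\min_{\operatorname{rank}(W)\le1}F(W)+\epsilon\|y\|^2.$$

*The running time is $\exp(CL^2\log L)$ times a polynomial of absolute degree in $n,p,q$ and $1/\epsilon$.*

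The upper limit in (3.3) says that the usual error bound, of order $\lambda\sqrt{s_0}$, is smaller than the signal by a constant factor. Up to constants, this is already necessary for the bound on $\|\hat\alpha-\alpha\|_1$ in Theorem 1 of Zhao and Leng (2014) to be informative.

### 3.3. Sufficient conditions

**Theorem 3.** *Let the $\operatorname{vec}(X_i)$ be independent $N(0,\Sigma)$ vectors, independent of the errors, and let the largest eigenvalue of $\Sigma$ be at most $K$. For $0<\kappa_0\le\sqrt K$, put $\kappa=\kappa_0/(4\sqrt K)$ and divide all $X_i$ and $Y_i$ by $2\sqrt K$. If $n\ge C\kappa^{-4}s_0\log(pq)$, the following hold with probability at least $1-5/(pq)$.*

(a) *Condition* (C2′) *holds.*

(b) *Each of* (C1) *and* (C1′) *holds, provided that it holds with $\Sigma^{1/2}\operatorname{vec}(\cdot)$ and $\kappa_0$ in place of $\mathcal X$ and $\kappa$.*

(c) *We have $\nu\le C\sigma\sqrt{s_+/(Kn)}$, and the left side of* (3.3) *is at most $C\sigma\sqrt{\log(pq)/(Kn)}$.*

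Theorems 1 and 3 give the rate (1.2). Since $\tilde\Theta-\Theta$ is $2s_0$-sparse, the $\ell_1$ error is of order $\sigma\sqrt{s_0s_+/n}$. This improves the Lasso rate $\sigma s_0\sqrt{\log(pq)/n}$ by a factor of order at least $\sqrt{\min(p_0,q_0)}$.

## 4. Sample Size for the Global Minimizer

Zhao and Leng (2014) compared covering numbers to argue that the structure reduces the required sample size. The exact reduction follows from the next bound, in which $p$ and $q$ enter separately rather than through their product.

**Lemma 1.** *Let $\Gamma$ be a $p\times q$ matrix of independent $N(0,1)$ variables. For $t\ge0$,*

$$\mathbb E\sup_{\|u\|=\|v\|=1}\big\{u^T\Gamma v-t\|u\|_1\|v\|_1\big\}\le t+(\sqrt p+\sqrt q)e^{-t^2/4}.$$

**Theorem 4.** *Let the design be normal with $\Sigma=I$, and let $\sigma=0$. Suppose that $s_0\to\infty$ and $\max(p,q)/s_0\to\infty$, and put*

$$n_*=2s_0\log\frac{\max(p,q)}{s_0}.$$

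*For fixed $\epsilon\in(0,1)$, the following hold with probability tending to one, simultaneously for all $\lambda>0$ and all global minimizers in* (2.1).

(a) *If $n\ge(1+\epsilon)n_*$, then $\|\hat\Theta-\Theta\|\le16\epsilon^{-2}\lambda\sqrt{s_0}$. In particular, $\hat\Theta\to\Theta$ as $\lambda\downarrow0$.*

(b) *If $n\le(1-\epsilon)n_*$ and the nonzero entries of $\Theta$ have equal magnitude, then $\|\hat\Theta-\Theta\|\ge\epsilon\tau/3$.*

The corresponding threshold for the vectorized Lasso is $2s_0\log(pq/s_0)$ (Donoho and Tanner (2009)). If $p=q$ and $s_0=p^\vartheta$ with $0<\vartheta<1$, the structure multiplies the threshold by $(1-\vartheta)/(2-\vartheta)$. In this regime, part (b) shows that the sample size at which we compute the global minimum is within a constant factor of the sample size that the minimizer itself needs.

## 5. Examples

### 5.1. Convex penalties

Suppose that $p\ge3p_0$ and $q\ge3q_0$. Let $a_1,a_2,a_3$ be the normalized indicators of disjoint sets of $p_0$ rows, and define $b_1,b_2,b_3$ likewise for the columns. With $M_j=a_jb_j^T$ and a fixed $\ell\ge3$, put

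$$\Theta=\ell M_1,\qquad M=\ell M_1-M_2-M_3,\qquad \Sigma=I-\frac{\operatorname{vec}(M)\operatorname{vec}(M)^T}{\ell^2+2}.$$

The singular values of $M$ are $\ell,1,1$. Hence $\langle M,W\rangle^2\le(\ell^2+1)\|W\|^2$ whenever $\operatorname{rank}(W)\le2$. Theorem 3 applies with $K=1$ and $\kappa_0^2=1/(\ell^2+2)$, so the design conditions of Theorems 1 and 2 hold. On the other hand, $\mathcal XM=0$ almost surely, so the ordinary RE condition fails.

Let $f$ be any finite convex penalty that is invariant under permutations of rows and of columns and has $f(0)<f(\Theta)$. This includes the $\ell_1$, group and nuclear norms and their sums. By convexity,

$$f(\Theta-M)=f(M_2+M_3)\le\frac2\ell f(\Theta)+\Big(1-\frac2\ell\Big)f(0)<f(\Theta).$$

By continuity, $f(W-M)<f(W)$ on a fixed neighborhood of $\Theta$. No minimizer of $Q+\lambda f$ lies in this neighborhood, whatever the values of $n$ and $\lambda>0$.

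### 5.2. The alternating algorithm

The algorithm of Zhao and Leng (2014) starts from a vector $\alpha$ with one nonzero entry, chosen by marginal correlation. It then minimizes the criterion over each factor in turn.

**Proposition 1.** *Let the design be normal with $\Sigma=I$. Suppose that $p\le q$, $C\log q\le n\le\sqrt q$, $\sigma\le\tau$, $\|\alpha\|_\infty\le c\|\alpha\|$, and $0<\lambda\le c\tau\sqrt{(\log q)/n}$. With probability tending to one as $q\to\infty$, whichever row the alternating algorithm starts from, all its iterates are supported on that row. Their error is then at least $\tau/2$.*

When $\sigma/\tau$ is small and $n\ge Cs_0\log q$, these conditions allow values of $\lambda$ covered by Theorem 2. The global minimizer is then accurate and computable, but the alternating algorithm misses it.

## 6. Discussion

The structured RE condition is convex in each factor, since projection onto an $\ell_1$ ball keeps an iterate in the set where the condition applies. A sparse eigenvalue bound confines the remaining nonconvexity to a bounded number of directions at each step. Together these facts make the advantage of the structured Lasso available in polynomial time.

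The results have limits. The factor $\exp(CL^2\log L)$ is very large, so the search establishes tractability and is not a practical replacement for alternating minimization. Condition (C2) is additional to the deterministic assumptions of Zhao and Leng (2014). Theorem 2 uses the stronger uniform conditions, does not cover weak signals, and has a cost polynomial in $1/\epsilon$ rather than in $\log(1/\epsilon)$. Practical pruning of the search, and extensions to arrays and to higher rank, deserve further study.

## Appendix: Proofs

The idea of enumerating over a few directions extracted from the data goes back at least to Frieze and Kannan (1999). The bound on the depth of the search is the classical perceptron argument (Novikoff (1962)).

### A.1. Preliminaries

Put $N_k(x)=\|x\|+\|x\|_1/\sqrt k$. Sort the entries of $x$ by magnitude and cut them into blocks of size $k$. This writes $x$ as a sum of $k$-sparse vectors whose norms add to at most $N_k(x)$ (Candès, Romberg, and Tao (2006)). Therefore

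$$\|\mathcal XW\|\le N_m(W),\qquad \|\mathcal X(uv^T)\|\le N_m(u)N_m(v),\qquad |u^TEv|\le\nu_{k,l}N_k(u)N_l(v), \tag{A.1}$$

where the first inequality uses (C2) and the second uses (C2′). Also,

$$\|g-H_k(g)\|_\infty\le\|H_k(g)\|/\sqrt k. \tag{A.2}$$

If $a$ is $k$-sparse and $\|u\|_1\le\|a\|_1+\gamma$, then splitting over the support of $a$ gives

$$\|a-u\|_1\le2\sqrt k\|a-u\|+\gamma. \tag{A.3}$$

The next lemma is a rank-one form of an inequality of Tu et al. (2016).

**Lemma A.1.** *Let $W=ab^T\ne0$ and $W'=a'b'^T$, with $\|a\|=\|b\|$ and $\|a'\|=\|b'\|$. After possibly changing the sign of one pair,*

$$\|(a,b)-(a',b')\|\le2\|W-W'\|/\|W\|^{1/2}.$$

**Proof.** Let $z=(a,b)$ and $z'=(a',b')$, with signs such that $z^Tz'\ge0$. Since $(a^Ta'+b^Tb')^2\ge4\langle W,W'\rangle$,

$$\|zz^T-z'z'^T\|^2=4\|W\|^2+4\|W'\|^2-2(a^Ta'+b^Tb')^2\le4\|W-W'\|^2.$$

The left side is at least $\|z-z'\|^2\|z+z'\|^2/2\ge\|W\|\,\|z-z'\|^2$. ∎

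**Lemma A.2.** *Under* (C1) *and* (C2), *if $W,W'\in\mathcal M$ and $Q(W)\le Q(W')$, then*

$$\|W-\Theta\|\le\kappa^{-1}\|W'-\Theta\|+9\kappa^{-2}\nu.$$

**Proof.** The matrices $\Delta=W-\Theta$ and $\Delta'=W'-\Theta$ are $2s_0$-sparse, so both conditions apply to them. Each has rank at most two and at most $2p_0$ nonzero rows and $2q_0$ nonzero columns. The singular value decomposition and $\nu_{2p_0,2q_0}\le2\nu$ give $|\langle E,\Delta\rangle|\le3\nu\|\Delta\|$, and likewise for $\Delta'$. Expanding $Q(W)\le Q(W')$ yields

$$\kappa^2\|\Delta\|^2-6\nu\|\Delta\|\le(\|\Delta'\|+3\nu)^2.$$

Solving this quadratic inequality proves the claim. ∎

### A.2. Proof of Theorem 1

**Lemma A.3.** *Assume* (C1), (C2), (3.1) *and $1/2\le\tau\le1$. Suppose that a round starts with $\|\Theta_0-\Theta\|\le\delta$ and returns $\Theta_1$. Then every $W\in\mathcal M$ with $Q(W)\le Q(\Theta_1)$ satisfies*

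$$\|W-\Theta\|\le\delta/4+C_2\kappa^{-3}\nu.$$

**Proof.** In this proof, $C$ does not depend on $C_0$ or $c_1$.

*Step 1: some branch reaches a node where no move helps.* By Lemma A.1, write $\Theta=ab^T$ with $\|a\|=\|b\|=\sqrt\tau$ and $\|(a,b)-(a_0,b_0)\|\le2\sqrt2\,\delta$. Let $R_1$ and $R_2$ be the largest multiples of $h/2$ not exceeding $\|a\|_1$ and $\|b\|_1$. This pair occurs in Step (1), because $\|a-a_0\|_1\le4\sqrt{p_0}\,\delta$ and $\|b-b_0\|_1\le4\sqrt{q_0}\,\delta$.

Put $a'=R_1a/\|a\|_1$ and $b'=R_2b/\|b\|_1$. Both scale factors lie in $[1-h,1]$. Hence $\|a'\|,\|b'\|\in[1/2,1]$, and $\Theta-a'b'^T$ is $s_0$-sparse with norm at most $2h$.

The projection $P$ fixes $(a',b')$ and is nonexpansive, so the root is within $4\delta$ of $(a',b')$. At a node $(u,v)$, put $x=a'-u$ and $w=b'-v$. Suppose that $|\xi^Tx|\ge h$ for some row direction, or that $|\xi^Tw|\ge h$ for some column direction. Then one child reduces $\|x\|^2+\|w\|^2$ by at least $h^2$. The tree therefore contains a node at which $\|x\|^2+\|w\|^2\le16$ and

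$$|\xi^Tx|<h\ \text{ for all row directions},\qquad|\xi^Tw|<h\ \text{ for all column directions}. \tag{A.4}$$

Fix this node. We have $\|u\|,\|v\|\le5$, $\|u\|_1\le\sqrt{p_0}$ and $\|v\|_1\le\sqrt{q_0}$. By (A.3),

$$\|x\|_1\le2\sqrt{p_0}\|x\|,\qquad\|w\|_1\le2\sqrt{q_0}\|w\|.$$

*Step 2: the errors in the factors are controlled by the error in the product.* Let

$$\Delta=\Theta-uv^T,\qquad r=\|\Delta\|,\qquad D=a'b'^T-uv^T=xv^T+uw^T+xw^T.$$

Let $\Pi$ be the projection onto the orthogonal complement of $u$. Then $\Pi D=(\Pi x)b'^T$, so $\|\Pi x\|\le2\|D\|\le2r+4h$. Since $u$ is zero or defines a row direction, (A.4) gives $\|x-\Pi x\|\le h$. The same argument applies to $w$. Thus

$$\max(\|x\|,\|w\|)\le2r+5h. \tag{A.5}$$

*Step 3: the node is accurate.* We claim that

$$r\le\sqrt L\,h+C\kappa^{-2}\nu. \tag{A.6}$$

We may assume $r>\sqrt L\,h$, so that $\|x\|,\|w\|\le7r$. Put $\omega=\|\mathcal X\Delta\|$. Since $\|uv^T\|_1\le\|\Theta\|_1$, condition (C1) applies with $S$ the support of $\Theta$, and $\omega\ge\kappa r$. As $G=\mathcal X^*\mathcal X\Delta+E$, (A.1) and (C2) give

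$$\begin{aligned}\omega^2&=\langle G,D\rangle-\langle E,D\rangle+\langle\mathcal X\Delta,\mathcal X(\Delta-D)\rangle\\&\le x^TGv+u^TGw+x^TGw+C\nu r+2h\omega.\end{aligned} \tag{A.7}$$

For the first term, let $g=H_{Lp_0}(Gv)$. If $g=0$, the term vanishes. Otherwise, put $\xi=g/\|g\|$. By (A.1),

$$\|g\|=\xi^TGv\le\omega N_m(\xi v^T)+\nu N_{p_0}(\xi)N_{q_0}(v)\le6\omega+12\sqrt L\,\nu.$$

By (A.2) and (A.4),

$$x^TGv\le\|g\|\Big(h+\frac{\|x\|_1}{\sqrt{Lp_0}}\Big)\le Cr\Big(\frac{\omega}{\sqrt L}+\nu\Big).$$

The same bound holds for $u^TGw$.

For the third term, let $G'=H_m(G)$. From $\|G'\|^2=\langle G,G'\rangle$ and (C2), we get $\|G'\|\le\omega+\sqrt m\|E\|_\infty$. By (A.4) and the Cauchy–Schwarz inequality, the first $L$ singular components of $G'$ contribute at most $h\|G'\|\|w\|$ to $x^TG'w$. The remaining singular values are at most $\|G'\|/\sqrt L$. Applying (A.2) to $G-G'$, we obtain

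$$x^TGw\le\|G'\|\Big(h\|w\|+\frac{\|x\|\|w\|}{\sqrt L}+\frac{\|x\|_1\|w\|_1}{\sqrt m}\Big)\le\frac{Cr\|G'\|\|w\|}{\sqrt L}.$$

Since $\|w\|\le\min(4,7r)$, this is at most $Cr(\omega/\sqrt L+\sqrt{s_0}\|E\|_\infty r)$.

Substitute these bounds in (A.7). Using $r\le\omega/\kappa$, the definition of $L$, and (3.1) with $\tau\le1$,

$$\omega^2\le\frac{Cr\omega}{\sqrt L}+C\sqrt{s_0}\|E\|_\infty r^2+C\nu r\le\Big(\frac{C}{\sqrt{C_0}}+\frac C{C_0}\Big)\omega^2+C\nu r.$$

For large $C_0$, it follows that $\kappa^2r^2\le\omega^2\le2C\nu r$. This proves (A.6).

*Step 4: thresholding and selection.* Since $a'$ is $p_0$-sparse, $\|H_{p_0}(u)-a'\|\le2\|x\|$, and similarly for $v$. By (A.5) and (A.6), the candidate produced by this node is within $C(\sqrt L\,h+\kappa^{-2}\nu)$ of $\Theta$. Lemma A.2 and $\kappa^{-1}\le\sqrt L$ give

$$\|W-\Theta\|\le CLh+C\kappa^{-3}\nu.$$

Finally, $CLh=Cc_1\delta\le\delta/4$ for small $c_1$. ∎

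**Proof of Theorem 1.** Zero is a candidate in Step (4), so Lemma A.2 gives

$$\|\tilde\Theta-\Theta\|\le\tau/\kappa+9\nu/\kappa^2. \tag{A.8}$$

This proves the assertion when (3.1) fails.

Now assume (3.1). Then $|\langle E,\Theta\rangle|\le\kappa^2\tau^2/2\le\|\mathcal X\Theta\|^2/2$. Hence $\langle y,\mathcal X\Theta\rangle\ge\|\mathcal X\Theta\|^2/2$, and

$$\|y\|\ge\kappa\tau/2. \tag{A.9}$$

If $\tau<2^{-J}\|y\|/\kappa$, then (3.2) follows from (A.8). Otherwise, by (A.9), some $t$ in Step (4) has $\tau/t\in[1/2,1]$. Condition (3.1) is unchanged by this rescaling.

For this $t$, let $i$ be the first index such that $i=J$ or $2^{-i}<4C_2\nu/(t\kappa^3)$. By Lemma A.3 and induction, for every $j\le i$, the round with $\delta=2^{-j}$ starts within $\delta$ of $\Theta/t$. Apply the lemma to round $i$ with $W=\tilde\Theta/t$. This gives

$$\|\tilde\Theta-\Theta\|\le2^{-i}t/4+C_2\kappa^{-3}\nu,$$

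which implies (3.2).

There are $(J+1)^2$ rounds. Each has $O(L^2\sqrt{s_0})$ trees of depth $O(L^2)$, with at most $2L+8$ children per node. This gives the stated count. ∎

### A.3. Proof of Theorem 2

Fix a global minimizer $\hat\Theta$, and put $\hat\Delta=\hat\Theta-\Theta$.

*Step 1: location of the minimizer.* Let $S$ be the support of $\Theta$. From $F(\hat\Theta)\le F(\Theta)$ and $\lambda\ge4\|E\|_\infty$,

$$\|\mathcal X\hat\Delta\|^2\le\frac\lambda2\big(3\|\hat\Delta_S\|_1-\|\hat\Delta_{S^c}\|_1\big).$$

Condition (C1) therefore gives

$$\kappa\|\hat\Delta\|\le\|\mathcal X\hat\Delta\|\le\frac{3\lambda\sqrt{s_0}}{2\kappa}. \tag{A.10}$$

In particular, $\|\mathcal X\hat\Theta\|\le2\tau$, so $F(0)-F(\hat\Theta)\le4\tau\|y\|$. If $\tau\le\epsilon\|y\|/4$, the candidate zero proves the theorem.

Otherwise, Theorem 1, (3.3) and the choice of $J$ give $\|\tilde\Theta-\Theta\|\le C\kappa^2\tau/C_1$. From now on we use the scale of Step (5), on which $\tau\in[1/2,2]$.

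Put $\varrho=\kappa^2/640$ and $z_0=(a_0,b_0)$. Apply Lemma A.1 to $\tilde\Theta$ and $\hat\Theta$. Then rescale the two factors of $\hat\Theta$ reciprocally, so that $\hat\Theta=\hat a\hat b^T$ with $a_0^T\hat a=1$. For large $C_1$, the point $\hat z=(\hat a,\hat b)$ satisfies

$$\|\hat z-z_0\|\le\varrho,\qquad\|\mathcal X\hat\Delta\|\le\varrho,\qquad\nu_{m,m}\le\lambda\sqrt m\le\varrho. \tag{A.11}$$

*Step 2: sparsity of the minimizer.* We adapt the usual bound on the size of a Lasso model (Zhang and Huang (2008)). Let $k$ and $l$ be the support sizes of $\hat a$ and $\hat b$. Put $s=\operatorname{sign}(\hat a)$ and $\hat G=E-\mathcal X^*\mathcal X\hat\Delta$. Optimality in the nonzero coordinates of $\hat a$, followed by (A.1), gives

$$\frac\lambda2k\|\hat b\|_1=s^T\hat G\hat b\le\frac\lambda4k\|\hat b\|_1+\|\mathcal X\hat\Delta\|\Big(\sqrt k\|\hat b\|+\frac{k\|\hat b\|_1}{\sqrt m}\Big).$$

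By (A.10), $\|\mathcal X\hat\Delta\|/\sqrt m\le\lambda/8$ for large $C_0$. Rearranging, and arguing in the same way for $\hat b$, we get

$$\sqrt k\|\hat b\|_1\le12\|\hat b\|\sqrt{m/C_0},\qquad\sqrt l\|\hat a\|_1\le12\|\hat a\|\sqrt{m/C_0}. \tag{A.12}$$

Thus $k,l\le m$. Since $\|\hat a\|,\|\hat b\|\le2$, their $\ell_1$ norms are at most $2\sqrt m$. Step (5) therefore includes radii with $0\le R_1-\|\hat a\|_1\le\gamma$ and $0\le R_2-\|\hat b\|_1\le\gamma$. Fix these radii, so that $\hat z\in\mathcal D$.

*Step 3: convexity toward the minimizer.* Let $\phi(u,v)=Q(uv^T)$. We show that

$$\phi(z)-\phi(\hat z)\le\langle\nabla\phi(z),z-\hat z\rangle\quad\text{for all }z\in\mathcal D\text{ with }\gamma\le\|z-\hat z\|\le\varrho. \tag{A.13}$$

Write $z=(u,v)$, $x=\hat a-u$, $w=\hat b-v$ and $d=\|z-\hat z\|$. Put $D=\hat\Theta-uv^T=x\hat b^T+uw^T$. By (A.3), $\|x\|_1\le3\sqrt k\,d$ and $\|w\|_1\le3\sqrt l\,d$.

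Since $a_0^Tx=0$, the matrix $xb_0^T+a_0w^T$ has norm $d$. It is within $3\varrho d$ of $D$, so $d/2\le\|D\|\le2d$. Also $\|u\|_1\le2\|\hat a\|_1$, and (A.12) gives

$$\|D\|_1\le3d\big(\sqrt k\|\hat b\|_1+2\sqrt l\|\hat a\|_1\big)\le\sqrt m\,d/2$$

for large $C_0$. Thus (C1′) and (A.1) yield $\kappa d/2\le\|\mathcal XD\|\le3d$.

At $z$ we have $G=E+\mathcal X^*\mathcal X(D-\hat\Delta)$. Since $N_m(x),N_m(w)\le4d$, (A.1) and (A.11) give

$$2|x^TGw|\le32d^2(\varrho+3\varrho+\varrho)=\kappa^2d^2/4\le\|\mathcal XD\|^2.$$

Now (A.13) follows from the identity

$$\phi(\hat z)=\phi(z)+\langle\nabla\phi(z),\hat z-z\rangle-2x^TGw+\|\mathcal XD\|^2.$$

*Step 4: the descent.* By (C2), the operator norm of $\mathcal X$ is at most $\sqrt{pq}$. Hence $\|\nabla\phi\|\le B$ within distance $\varrho$ of $\hat z$. The initial point lies in this ball.

Suppose that an iterate $z$ in the ball has $\phi(z)>\phi(\hat z)+B\gamma$. Then $\|z-\hat z\|\ge\gamma$, and (A.13) gives $\langle\nabla\phi(z),z-\hat z\rangle\ge B\gamma$. The next step reduces $\|z-\hat z\|^2$ by at least $\gamma^2$. Consequently, some iterate has $\phi(z)\le\phi(\hat z)+B\gamma$.

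This iterate has $\|uv^T\|_1\le R_1R_2\le\|\hat\Theta\|_1+5\gamma\sqrt m$. By (A.11),

$$F(uv^T)\le F(\hat\Theta)+2B\gamma.$$

By (A.9), $\|y\|\ge\kappa/4$, so $2B\gamma\le320pq\gamma\|y\|^2/\kappa^2=\epsilon\|y\|^2$. This inequality is preserved when the scale is restored. Step (5) uses $O(m\gamma^{-4})$ gradient steps, which completes the proof. ∎

### A.4. Proof of Theorem 3

For a set $T$, let $w(T)=\mathbb E\sup_{z\in T}g^Tz$, where $g$ is standard normal. We use the following result of Liaw et al. (2017). If $Z$ has $n$ independent standard normal rows and $T=-T$ is bounded, then with probability at least $1-2e^{-\eta^2}$,

$$\sup_{z\in T}\big|\|Zz\|-\sqrt n\|z\|\big|\le C\Big\{w(T)+\eta\sup_{z\in T}\|z\|\Big\}.$$

Let $T_0$ consist of the unit matrices that have $\ell_1$ norm at most $\sqrt m$, or that equal $uv^T$ with $m$-sparse factors. Then $w(T_0)\le C\sqrt{m\log(pq)}$. For the first part of $T_0$, this follows from the bound on a maximum of $pq$ normal variables. For the second, it follows from the net argument below.

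Take $T=\Sigma^{1/2}\operatorname{vec}(T_0)$ and $\eta^2=\log(pq)$. Since $w(T)\le\sqrt Kw(T_0)$, before rescaling we have

$$\big|\|\mathcal XW\|-\|\Sigma^{1/2}\operatorname{vec}(W)\|\big|\le\kappa_0/2\qquad\text{for all }W\in T_0,$$

with probability at least $1-2/(pq)$. Every matrix in the four conditions is a multiple of an element of $T_0$. This proves (a) and (b).

For (c), condition on a design satisfying (C2′). Let $(k,l)$ be $(1,1)$, $(p_0,q_0)$ or $(\min(m,p),\min(m,q))$. Take $1/4$-nets of the unit spheres on all supports of sizes $k$ and $l$. They give at most $(9ep/k)^k(9eq/l)^l$ pairs, and $\nu_{k,l}$ is at most twice the maximum of $u^TEv$ over these pairs. Each $u^TEv$ is centered normal with variance at most $\sigma^2/(4Kn)$. Thus, with probability at least $1-1/(pq)$,

$$\nu_{k,l}\le C\sigma\sqrt{\frac{k\log(ep/k)+l\log(eq/l)}{Kn}}.$$

A union bound over the three choices proves (c). ∎

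### A.5. Proofs of Lemma 1 and Theorem 4

**Proof of Lemma 1.** For unit vectors,

$$\|uv^T-u'v'^T\|^2\le\|u-u'\|^2+\|v-v'\|^2.$$

The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum (Vitale (2000)). We may therefore replace $u^T\Gamma v$ by $g^Tu+g'^Tv$, with independent standard normal vectors $g$ and $g'$.

For unit vectors, we also have $\|u\|_1\|v\|_1\ge\|u\|_1+\|v\|_1-1$. The expectation is thus at most

$$t+\mathbb E\|(|g|-t)_+\|+\mathbb E\|(|g'|-t)_+\|.$$

The result follows from $\mathbb E(|g_1|-t)_+^2\le e^{-t^2/2}$. ∎

We use the inequality of Gordon (1988), combined with Gaussian concentration. If $Z$ is a standard normal matrix and $T_1,T_2$ are sets of unit vectors, then with probability at least $1-e^{-\eta^2/2}$,

$$\inf_{z\in T_1}\sup_{v\in T_2}z^TZv\ge w(T_2)-w(T_1)-\eta. \tag{A.14}$$

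It gives a version of the $\ell_1$ quotient property (Wojtaszczyk (2010)).

**Lemma A.4.** *Let $Z$ be an $n\times N$ standard normal matrix, with $n\le k$ and $N/k\to\infty$. There is a number $\mu=(1-o(1))\sqrt{2\log(N/k)}$ such that, with probability at least $1-e^{-k/2}$, we have $\|Z^Tz\|_\infty\ge\mu\|z\|$ for all $z$. On this event, every $\zeta\in R^n$ equals $Zv$ for some $v$ with $\|v\|_1\le\|\zeta\|/\mu$.*

**Proof.** In (A.14), take $\eta=\sqrt k$ and let $T_1$ be the unit sphere. Let $T_2$ consist of the vectors with $k$ entries equal to $\pm k^{-1/2}$ and all others zero. Then $w(T_2)/\sqrt k$ is the expected average of the $k$ largest of $N$ absolute normal variables, which is $(1-o(1))\sqrt{2\log(N/k)}$. Also $w(T_1)\le\sqrt k$ and $\sup_{v\in T_2}z^TZv\le\sqrt k\|Z^Tz\|_\infty$. This proves the first assertion. The second follows by duality. ∎

**Proof of Theorem 4.** Put $t^2=2\log\{\max(p,q)/s_0\}$, so that $n_*=s_0t^2$. Let $S$ be the support of $\Theta$.

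(a) The inequality $F(\hat\Theta)\le F(\Theta)$ gives

$$\|\mathcal X\hat\Delta\|^2\le\lambda(\|\Theta\|_1-\|\hat\Theta\|_1)\le\lambda\big(\sqrt{s_0}\|\hat\Delta\|-\|\hat\Delta_{S^c}\|_1\big). \tag{A.15}$$

Let $T$ be the set of unit matrices $W$ that are proportional to some $uv^T-\Theta$ and satisfy $\|W_{S^c}\|_1\le\sqrt{s_0}$. For $W\in T$, split $W_{S^c}$ into its parts in the active and the inactive rows. These two parts have disjoint supports and rank at most one. If $U$ denotes the supremum in Lemma 1, then

$$\langle\Gamma,W\rangle\le\|\Gamma_S\|+t\sqrt{s_0}+2U_+.$$

The variable $U$ is a 1-Lipschitz function of $\Gamma$, so its variance is at most one. Lemma 1 then gives $\mathbb EU_+\le t+2\sqrt{s_0}+1$. Therefore

$$w(T)\le t\sqrt{s_0}+5\sqrt{s_0}+2t+2=(1+o(1))\sqrt{n_*}.$$

Apply (A.14) with $T_1=T$, with $T_2$ the unit sphere of $R^n$, and with $\eta=n^{1/4}$. With probability tending to one,

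$$\inf_{W\in T}\|\mathcal XW\|\ge1-(1+\epsilon)^{-1/2}-o(1)\ge\epsilon/4.$$

By (A.15), a nonzero $\hat\Delta$ is a multiple of an element of $T$, and the stated bound follows.

(b) By symmetry, assume $q\ge p$. Apply Lemma A.4 with $k=\lceil n_*\rceil$ to the $q$ covariates in the first row. Since $\log(q/k)\sim\log(q/s_0)$, there is a matrix $W$ supported on that row with $Q(W)=0$ and $\|W\|_1\le(1+o(1))\|\mathbb Y\|/t$.

With probability tending to one, $\|\mathbb Y\|\le(\sqrt{1-\epsilon}+o(1))\tau\sqrt{n_*}$. The inequality $F(\hat\Theta)\le F(W)$ then gives

$$\|\hat\Theta\|_1\le\|W\|_1\le(1-\epsilon/3)\tau\sqrt{s_0}$$

for every $\lambda>0$. As $\|\Theta\|_1=\tau\sqrt{s_0}$,

$$\sqrt{s_0}\|\hat\Theta-\Theta\|\ge\|\Theta\|_1-\|\hat\Theta\|_1\ge\epsilon\tau\sqrt{s_0}/3.\qquad∎$$

### A.6. Proof of Proposition 1

Scale so that $\tau=1$, and write $\Theta=ab^T$ with unit vectors $a,b$. Let $Z_j$ be the $n\times q$ matrix formed by the $j$th rows of the covariates, so that $\mathbb Y=\sum_ja_jZ_jb+\varepsilon$. Each event below fails with probability $O(q^{-3})$, which permits a union bound over all pairs of rows.

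Fix the starting row $i$. The first update is the Lasso solution $v$ for the design $Z_i$, which is almost surely unique (Tibshirani (2013)). With $z=2(\mathbb Y-Z_iv)/(n\lambda)$, its optimality conditions are

$$\|Z_i^Tz\|_\infty\le1,\qquad z^TZ_iv=\|v\|_1.$$

It suffices to prove

$$|z^TZ_jv|<\|v\|_1\qquad\text{for all }j\ne i. \tag{A.16}$$

Indeed, (A.16) makes the $i$th coordinate vector the unique solution of the next Lasso problem, so the algorithm is at a fixed point.

We have $\sqrt n/2\le\|\mathbb Y\|\le2\sqrt n$. Lemma A.4 with $k=n$ holds with $\mu\ge\sqrt{\log q}/2$. It gives $\|z\|\le2/\sqrt{\log q}$. Comparison with an interpolating vector gives $\|v\|_1\le4\sqrt{n/\log q}$.

Raskutti, Wainwright, and Yu (2010) show that, with probability at least $1-Ce^{-cn}$, all vectors $x$ satisfy

$$\|Z_ix\|/\sqrt n\ge\|x\|/4-9\sqrt{(\log q)/n}\,\|x\|_1.$$

Since $\|Z_iv\|\le2\|\mathbb Y\|$, we obtain $\|v\|\le160$.

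The bound on $\lambda$ gives $\|\mathbb Y-Z_iv\|=n\lambda\|z\|/2\le\|\mathbb Y\|/2$. Given $\mathbb Y$, the matrix $Z_i$ is normal with mean $a_i\mathbb Yb^T/(1+\sigma^2)$ and covariance at most the identity. Hence

$$\|\mathbb Y\|^2/2\le\mathbb Y^TZ_iv\le160|a_i|\|\mathbb Y\|^2+C\|\mathbb Y\|\sqrt{\log q}\,\|v\|_1.$$

If $\|a\|_\infty\le1/640$, this implies $\|v\|_1\ge c_2\sqrt{n/\log q}$ for an absolute constant $c_2$.

Finally, $v$ and $z$ are functions of $(Z_i,\mathbb Y)$. Given these, $Z_j$ is normal with mean

$$\frac{a_j(\mathbb Y-a_iZ_ib)b^T}{1-a_i^2+\sigma^2}$$

and covariance at most the identity. Since $\|\mathbb Y-a_iZ_ib\|\le2\sqrt n$,

$$|z^TZ_jv|\le C\|z\|\|v\|\big(|a_j|\sqrt n+\sqrt{\log q}\big)\le C\big(\|a\|_\infty\sqrt{n/\log q}+1\big).$$

This proves (A.16) when $\|a\|_\infty$ is small and $n/\log q$ is large. A matrix supported on row $i$ has error at least $\sqrt{1-a_i^2}\ge1/2$. ∎
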